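\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bD}{\mathbb D}\newcommand{\bT}{\mathbb T}\newcommand{\bC}{\mathbb C}\newcommand{\bR}{\mathbb R}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}\newcommand{\cS}{\mathcal S}\newcommand{\cW}{\mathcal W}
\newcommand{\Ha}{\mathsf H}\newcommand{\tr}{\operatorname{tr}}\newcommand{\pv}{\operatorname{p.v.}}
\newcommand{\re}{\operatorname{Re}}\newcommand{\im}{\operatorname{Im}}

\title{Hidden Convexity of Planar Stokes Drag\\ with Application to Risk-Averse Shape Optimization}
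\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for shape optimization under uncertainty often assume that the objective is strongly convex. We prove a substitute for this assumption in a basic flow problem: the design of an obstacle of given area in planar Stokes flow, when the speed and direction of the stream are random. The obstacle enters through a $2\times2$ mobility matrix. We show that the matrices dominated by mobility matrices of compact sets of given area form a convex set. Its maximal elements are realized by one one-parameter family of rectifiable Jordan domains and their rotations. For every monotone risk measure, the search may therefore be restricted to this family.

For convex monotone risk measures, under a finiteness and nondegeneracy assumption, the optimal obstacle is unique up to translations and null sets, and the objective grows quadratically away from it among connected designs. Every smooth Jordan domain that is stationary is globally optimal. More generally, the optimality gap of a smooth Jordan domain is bounded by the square of its shape gradient, with an explicit shape-dependent constant. For coherent risk measures, optimality and quadratic growth carry over, with error $O(\epsilon)$, to an obstacle of size $\epsilon$ in a bounded Stokes channel. The proof uses no explicit candidate shape. It rests on a convex--concave saddle point problem on the unit disk, whose solution is shown to be a conformal map.
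\end{abstract}

\tableofcontents

\section{Introduction}

A body designed for one flow condition is usually operated in many. Shape optimization under uncertainty (OUU) accounts for this by solving
\[
 \min_K\ \cJ(K)=\rho_{m\sim\mu_m}\big(Q(K,m)\big),
\]
where $K$ is the design, $m$ is a random parameter, $Q$ is a quantity of interest computed from a partial differential equation, and $\rho$ is a risk measure. Gradient methods, applied to $\cJ$ or to a surrogate, return stationary points.

Gong, Luo, O'Leary-Roseberry, Nicholson and Ghattas \cite{Gong} bound the error of such a point by the error in the surrogate's gradient. Their bound assumes that $\cJ$ is strongly convex. Their planar benchmark minimizes the dissipation caused by an obstacle exposed to random inflows from two directions. This raises two questions. Does stationarity imply anything about global optimality in such a problem? And how does the optimal shape depend on the inflow distribution and the risk measure?

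We answer both questions for a small obstacle in Stokes flow. In this regime the excess dissipation is
\begin{equation}\label{eq:Q}
 Q(K,m)=4\pi\nu\,U(m)\cdot\big(M_0+M(K)\big)^{-1}U(m),
\end{equation}
up to an error proportional to the size of the obstacle. Here $\nu$ is the viscosity, $U(m)$ is the undisturbed velocity at the obstacle, $M_0$ is a fixed matrix, and $M(K)$ is the mobility matrix of the shape.

\paragraph{Mathematical challenges}
\begin{enumerate}
\item \emph{No visible convexity.} Shapes of given area have no natural convex structure, and the stream function obeys no maximum principle.
\item \emph{No explicit candidate.} For one flow direction, the optimality condition fixes the wall vorticity up to sign and can be solved in closed form \cite{Richardson}. For several directions it fixes only a weighted sum of squared vorticities. The optimal shape must be constructed.
\item \emph{Injectivity and topology.} A map from a reference domain represents a shape only if it is injective, which is a nonconvex constraint. A fixed reference domain also excludes obstacles with several components.
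\end{enumerate}

\subsection{Contributions}
All results concern planar Stokes flow and obstacles of fixed area.
\begin{itemize}
\item[(C1)] \emph{Global optima for every weighting of flow directions.} For each positive semidefinite $W$ of trace one, we construct a rectifiable Jordan domain $K_W$ that maximizes $\tr(WM(K))$ among compact sets with connected complement and any number of components. It is unique up to translations and null sets. Among connected sets it satisfies a stability estimate with a universal constant (Theorem~\ref{thm:weighted}).
\item[(C2)] \emph{One family for all monotone risk measures.} The matrices dominated by mobility matrices form a convex set. Every obstacle is matched or outperformed, in all flow directions simultaneously, by some $K_W$ (Theorem~\ref{thm:convex}). Up to rotation, the $K_W$ form a one-parameter family.
\item[(C3)] \emph{Optimization error bounds without convexity in the design.} For convex monotone risk measures satisfying Assumption~\ref{ass}, we prove uniqueness of the optimum. For smooth Jordan domains we bound the optimality gap and the design error by the shape gradient (Theorems~\ref{thm:gradient} and~\ref{thm:risk}). Corollary~\ref{cor:channel} treats small obstacles in a bounded channel for coherent risk measures.
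\end{itemize}

\subsection{Related Work}

\paragraph{Minimum drag in Stokes flow}
Pironneau \cite{Pironneau} showed that a smooth optimal body has wall vorticity of constant magnitude. Richardson \cite{Richardson} solved this condition in the plane for one flow direction and found a profile with two corners. Lamboley and Nahon \cite{LN} develop a regularity theory for a related scalar free boundary problem, and describe Richardson's profile as the conjectured optimum. The one-direction problem is the case where $W$ has rank one. It is an endpoint of our family, while our subject is rank two. At the other endpoint, $W=I/2$, the inequality reduces to the classical one between area and logarithmic capacity \cite{PSz}; see \cite{Weinberger} for related bounds in three dimensions. Optimal profiles in a channel are computed in \cite{HD}. Existence with Navier boundary conditions and a perimeter term is proved in \cite{BCGN}. Direction-averaged resistance in a Newton-type model is studied in \cite{LP}. We know of no earlier global optimality result for Stokes drag with a general weighting of directions.

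\paragraph{Risk-averse shape optimization}
The model problem and the form of our error bounds are taken from \cite{Gong}, which also surveys computational work on shape OUU.

\paragraph{Function theory}
Carrying a test function from one domain to another by a conformal map is the transplantation method of P\'olya and Schiffer \cite{PSch}. Dirichlet spaces with harmonic and superharmonic weights were studied by Richter \cite{Richter} and Aleman \cite{Aleman}. For disconnected obstacles we use the Ahlfors map and Garabedian's description of its zeros \cite{Ahlfors,Garabedian,Bell}. We combine it with a Wold decomposition, as in the matrix models of Agler and McCarthy \cite{AM}. The cutoff argument in Appendix~\ref{app:stokes} is an elementary case of spectral synthesis \cite{Hedberg}.

\subsection{Layout of the Paper}
Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:results} states the main results. Section~\ref{sec:ref} presents the saddle point formulation behind them. Section~\ref{sec:concl} discusses limitations. The proofs are in the appendices.

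\section{Formulation and Motivation}\label{sec:form}

\subsection{Notation}
We identify $\bR^2$ with $\bC$. We write $\bD$ for the unit disk, $\bT$ for its boundary and $B_R$ for the disk of radius $R$ about $0$. The measure $dA$ is Lebesgue measure divided by $\pi$, and $d\sigma$ is arc length on $\bT$ divided by $2\pi$. Hardy spaces on $\bD$ are denoted by $\Ha^p$ and Sobolev spaces by $H^k$. Symmetric matrices are ordered by $\preceq$. Let $\cW$ be the set of positive semidefinite $2\times2$ matrices of trace one. Each is a rotation of
\[
 W_t=\tfrac12\operatorname{diag}(1+t,1-t),\qquad 0\le t\le1.
\]

A \emph{design} is a compact set $K\subset\bC$ of positive area with connected complement. We put $a(K)=|K|/\pi$ and let $\cK$ be the set of designs with $a(K)=1$. A \emph{Jordan design} is the closure of a bounded Jordan domain. A \emph{regular design} is a finite disjoint union of Jordan designs.

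The exterior of a connected design is the image of $\bD$ under a unique conformal map
\[
 g_K(w)=x_0+c\,\big(1/w+k_K(w)\big),\qquad c>0,\quad k_K(0)=0.
\]
We set $d(K,K')=\|k_K-k_{K'}\|_{\Ha^2}$. This is a metric on the connected members of $\cK$ modulo translations.

\subsection{The Mobility Matrix}
In planar Stokes flow, pressure and vorticity are conjugate harmonic functions up to a factor. Given a design $K$ and $F\in\bC$, we call $h$ \emph{admissible} if it is square integrable near $K$ and
\[
 h=\im\Phi,\qquad \Phi\text{ holomorphic in }\bC\setminus K,\qquad \Phi(x)=F/x+O(|x|^{-2}).
\]
The Cauchy transform of the indicator function of $K$ provides a bounded example. An admissible function for $F=0$ is called a \emph{variation}. For $K\subset B_R$ define
\begin{equation}\label{eq:energy}
 \mathcal E_K(h)=\int_{B_R\setminus K}h^2\,dA+\int_{|x|>R}\big(h-\im(F/x)\big)^2dA-|F|^2\log R.
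\end{equation}
By orthogonality of Fourier modes, this does not depend on $R$. The variations form a closed subspace of $L^2(\bC\setminus K)$. Hence $\mathcal E_K$ has a unique minimizer $h_F$, which is linear in $F$ and characterized by orthogonality to all variations. The \emph{mobility matrix} is the symmetric matrix with
\[
 F\cdot M(K)F=\mathcal E_K(h_F).
\]
It decreases when $K$ grows. For $r>0$ and orthogonal $O$,
\[
 M(x_0+rOK)=OM(K)O^T-(\log r)I,\qquad M(\overline{B_1})=0.
\]
The next two propositions give its physical meaning. Both are proved in Appendix~\ref{app:stokes}.

\begin{proposition}[Exterior flow]\label{prop:flow}
Let $K$ be a regular design.
\begin{enumerate}
\item An admissible $h$ that is orthogonal to all bounded variations equals $h_F$. Consequently, $F\cdot M(K)F$ is the infimum of $\mathcal E_K$ over bounded admissible functions.
\item There is a divergence-free $v_F\in H^1_{\rm loc}(\bR^2)$ that vanishes in the interior of $K$, solves the Stokes equations outside $K$ with vorticity $2h_F$, and satisfies
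\[
 v_F=S_F+M(K)F+O(1/|x|),\qquad S_F(x)=\big(\log|x|+\tfrac12\big)F-\frac{(F\cdot x)\,x}{|x|^2}.
\]
\end{enumerate}
\end{proposition}

Now let $D\ni0$ be a bounded Lipschitz domain. Let $\mathcal V$ be the space of divergence-free fields in $H^1_0(D)$, and let $v_0\in H^1(D)$ be a Stokes flow. Inserting the obstacle $\epsilon K$ raises the dissipation by
\[
 Q_\epsilon(K)=\nu\min\Big\{\int_D|\nabla v|^2dx:\ v\in v_0+\mathcal V,\ v=0\text{ in }\operatorname{int}(\epsilon K)\Big\}-\nu\int_D|\nabla v_0|^2dx.
\]
Expansions of the following type are familiar for fixed shapes; compare \cite{KWK}. We need one that is uniform in the shape.

\begin{proposition}[Small obstacles]\label{prop:channel}
There is a symmetric matrix $M_D$ with the following property. For each $R$ there are $C,\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$ and all regular $K\in\cK$ contained in $B_R$,
\[
 \big|Q_\epsilon(K)-4\pi\nu\,U\cdot(M_0+M(K))^{-1}U\big|\le C\nu\epsilon\|v_0\|_{H^1}^2,
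\]
where $U=v_0(0)$ and $M_0=\log(1/\epsilon)I+M_D$.
\end{proposition}

\subsection{Shape Optimization under Uncertainty}
We consider objectives
\begin{equation}\label{eq:J}
 \cJ(K)=\cF(M(K)),\qquad K\in\cK,
\end{equation}
where $\cF$ maps symmetric matrices to $(-\infty,\infty]$ and is nonincreasing with respect to $\preceq$. Some results need the following assumption, in which $R_0$ is the absolute constant of Theorem~\ref{thm:weighted}.

\begin{assumption}\label{ass}
The function $\cF$ is convex. On $\{M\succ-(\log R_0)I\}$ it is finite and satisfies $\cF(M+sI)<\cF(M)$ for $s>0$.
\end{assumption}

The example given by \eqref{eq:Q} is
\[
 \cF(M)=\rho\big(4\pi\nu\,U\cdot(M_0+M)^{-1}U\big),
\]
with $\cF=\infty$ unless $M_0+M\succ0$. It is nonincreasing whenever $\rho$ is monotone. Suppose also that $\rho$ is convex, that $\rho(0)=0$, that $0<\rho(s|U|^2)<\infty$ for all $s>0$, and that $M_0\succeq(\log R_0)I$. The last condition holds for small obstacles. Then Assumption~\ref{ass} is satisfied. Indeed, $M\mapsto U\cdot(M_0+M)^{-1}U$ is convex, and adding $sI$ to $M$ multiplies it by at most a fixed factor less than one.

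This covers the mean and the conditional value-at-risk when $0<\mathbb E|U|^2<\infty$, and the entropic risk when $U$ is also bounded. It also covers weighted sums of such terms over several flow scenarios.

\section{Optimal Shapes and Optimization Error}\label{sec:results}

\subsection{Weighted Flow Directions}
Write $W\in\cW$ as $F_1F_1^T+F_2F_2^T$. The functional
\[
 J_W(K)=\tr(WM(K))+\tfrac12\log a(K)
\]
is invariant under translations and dilations, and equals $\tr(WM(K))$ on $\cK$.

\begin{theorem}[Optimal shapes]\label{thm:weighted}
For each $W\in\cW$ there is a Jordan design $K_W\in\cK$ with rectifiable boundary such that, with $J^\star(W)=J_W(K_W)$:
\begin{enumerate}
\item $J_W(K)\le J^\star(W)$ for every design $K$. If equality holds and $K\in\cK$, then $K$ is the union of a translate of $K_W$ and a null set.
\item $J^\star(W)-J_W(K)\ge\frac18\,d(K,K_W)^2$ for every connected design $K$.
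\item Outside $K_W$ we have $h_{F_1}^2+h_{F_2}^2\le\frac12$. The boundary values equal $\frac12$ almost everywhere with respect to harmonic measure.
\end{enumerate}
If $K_W$ is centered so that $x_0=0$, then $K_{OWO^T}=OK_W$ for orthogonal $O$, and $K_W\subset B_{R_0/2}$ for an absolute constant $R_0$.
\end{theorem}

The proof is in Appendix~\ref{app:global}. The remaining results of this section are proved in Appendix~\ref{app:cons}.

\begin{theorem}[Convexity of the attainable set]\label{thm:convex}
For a symmetric matrix $M$, the following are equivalent:
\begin{enumerate}
\item $M\preceq M(K)$ for some $K\in\cK$;
\item $\tr(WM)\le J^\star(W)$ for all $W\in\cW$;
\item $M\preceq M(K_W)$ for some $W\in\cW$.
\end{enumerate}
In particular, the set $\cS$ of these matrices is closed and convex.
\end{theorem}

No member of the family is redundant.

\begin{proposition}[The optimal family]\label{prop:family}
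The map $W\mapsto K_W$ is injective, and $K_{I/2}$ is the disk. For sufficiently small $t$, the design $K_{W_t}$ is strictly convex with analytic boundary, and $k_{K_{W_t}}(w)=tw/2+O(t^2)$.
\end{proposition}

\subsection{Optimality Gap and Shape Gradient}
For a Jordan design $K\in\cK$ with $C^\infty$ boundary, put
\[
 G_W=2\big(h_{F_1}^2+h_{F_2}^2\big)-1\quad\text{on }\partial K,\qquad \Gamma(K)=\int_\bT|g_K'|^2d\sigma.
\]
By Hadamard's formula \cite{Pironneau,Richardson}, an outward normal displacement $\xi$ changes $J_W$ to first order by $-\frac1{2\pi}\int_{\partial K}G_W\,\xi\,ds$. Thus $G_W$ is the shape gradient up to a factor, and stationarity at fixed area means that $G_W$ is constant.

\begin{theorem}[Gradient domination]\label{thm:gradient}
For every smooth Jordan design $K\in\cK$ and every $W\in\cW$,
\[
 J^\star(W)-J_W(K)\le\big(\tfrac14+8\Gamma(K)\big)\|G_W\|_{L^\infty(\partial K)}^2.
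\]
If $G_W$ is constant, then $G_W=0$ and $K$ is a translate of $K_W$.
\end{theorem}

\subsection{Risk-Averse Design}

\begin{theorem}[Risk-averse optimum]\label{thm:risk}
Let $\cJ$ be as in \eqref{eq:J}. For each $K\in\cK$ there is $W\in\cW$, independent of $\cF$, with $\cJ(K_W)\le\cJ(K)$. Under Assumption~\ref{ass}, the following also hold.
\begin{enumerate}
\item $\cJ$ has a minimizer $K^\star=K_{W^\star}$ in $\cK$, unique up to translations and null sets. There is $\theta^\star>0$ with $-\theta^\star W^\star\in\partial\cF(M(K^\star))$, and every connected $K\in\cK$ satisfies
\[
 \cJ(K)-\cJ(K^\star)\ge\tfrac18\theta^\star d(K,K^\star)^2.
\]
\item Let $K\in\cK$ be a smooth Jordan design, and let $-\theta W\in\partial\cF(M(K))$ with $\theta>0$ and $W\in\cW$. Then
\[
 \cJ(K)-\cJ(K^\star)\le\theta\big(\tfrac14+8\Gamma(K)\big)\|G_W\|^2_{L^\infty(\partial K)}.
\]
If $K$ is stationary, meaning that $G_W$ is constant for such a subgradient, then $K$ is a translate of $K^\star$.
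\end{enumerate}
\end{theorem}

Suppose that a surrogate for $G_W$ vanishes at a smooth Jordan design. Then $\|G_W\|_\infty$ is the surrogate's gradient error there. By the theorem, the optimality gap is at most quadratic in this error and the design error is at most linear in it. These are the two conclusions that \cite[Theorem 2.1]{Gong} derives from strong convexity.

For the mean, $\theta^\star W^\star=4\pi\nu\,\mathbb E[FF^T]$ with $F=(M_0+M(K^\star))^{-1}U$. This matrix has rank two unless $U$ lies on a fixed line through the origin almost surely. In the rank-two case, Proposition~\ref{prop:family} shows that the optimum differs from the optimal design for every single direction.

\begin{corollary}[Bounded channels]\label{cor:channel}
Let $v_0$ be a random Stokes flow in $D$. Let $\rho$ be monotone, subadditive and positively homogeneous, with $\rho(\|v_0\|_{H^1}^2)<\infty$ and $\rho(|v_0(0)|^2)>0$. Fix $R\ge R_0$. There are $c,C>0$ and, for each small $\epsilon$, a matrix $W(\epsilon)\in\cW$ such that
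\[
 \rho(Q_\epsilon(K))\ge\rho\big(Q_\epsilon(K_{W(\epsilon)})\big)-C\epsilon
\]
for all regular $K\in\cK$ contained in $B_R$. If $K$ is connected, the term $c\,d(K,K_{W(\epsilon)})^2/\log^2\epsilon$ may be added on the right.
\end{corollary}

\section{Reference Domain Formulation}\label{sec:ref}

\subsection{A Convex--Concave Lagrangian}
We represent both the shape and the vorticities on $\bD$. Let $\cD$ be the space of holomorphic $k$ with $k(0)=0$ and $\int_\bD|k'|^2dA<\infty$. For $k\in\cD$ put
\[
 g=1/w+k,\qquad a(k)=1-\int_\bD|k'|^2dA.
\]
We do not require $g$ to be injective. For a bounded harmonic $u$ on $\bD$, scalar or vector valued, with $u(0)=0$ and linear part $\ell_u$, put
\[
 E(u,k)=\int_\bD\Big(|u|^2|g'|^2-\frac{|\ell_u|^2}{|w|^4}\Big)dA.
\]
The integrand is $O(1/|w|)$ at the origin. If $g$ is the conformal map of a design $K$, then $a(k)=a(K)$ by the area theorem. If also $u$ is scalar with $\ell_u=\im(Fw)$, a change of variables gives $E(u,k)=\mathcal E_K(u\circ g^{-1})$.

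Fix $W\in\cW$, let $\ell(w)=(\im F_1w,\im F_2w)$, and define the convex set
\[
 \cA=\{(u,\lambda):\ u:\bD\to\bR^2\text{ harmonic},\ u=\ell+O(|w|^2),\ |u|^2\le\lambda\}.
\]
The Lagrangian is
\[
 \cL(u,\lambda,k)=E(u,k)+\lambda a(k)-\tfrac12\log(2\lambda)-\tfrac12.
\]
It is convex on $\cA$ for fixed $k$. Put $\tau(s)=\frac12(s-1-\log s)\ge0$. If $g$ is the conformal map of $K$, then using $u\circ g^{-1}$ as a pair of test functions gives
\begin{equation}\label{eq:weak}
 J_W(K)\le\cL(u,\lambda,k)-\tau(2\lambda a(k)).
\end{equation}
Equality holds when $u\circ g^{-1}=(h_{F_1},h_{F_2})$.

For the dependence on $k$, introduce the nonnegative superharmonic weight $\omega=\lambda-|u|^2$ and set
\[
 \langle g,V\rangle_\omega=\pv\int_\bD\omega\,\overline{g'}\,V'\,dA,\qquad \|V\|_\omega^2=\int_\bD\omega|V'|^2dA.
\]
Principal values are taken by removing disks about $0$. For $V\in\cD$,
\begin{equation}\label{eq:expand}
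 \cL(u,\lambda,k+V)=\cL(u,\lambda,k)-2\re\langle g,V\rangle_\omega-\|V\|_\omega^2.
\end{equation}
So $\cL$ is concave in $k$, and uniformly so. Indeed, Harnack's inequality for $\sqrt\lambda-e\cdot u$, with $|e|=1$, gives $|u|\le2\sqrt\lambda\,|w|/(1+|w|)$. Also $\lambda\ge\int_\bT|\ell|^2d\sigma=\frac12$. Hence
\begin{equation}\label{eq:coercive}
 \omega\ge\tfrac\lambda2(1-|w|^2),\qquad \|V\|_\omega^2\ge\tfrac\lambda4\|V\|_{\Ha^2}^2\ge\tfrac18\|V\|_{\Ha^2}^2\quad\text{if }V(0)=0.
\end{equation}

\subsection{Exactness of the Relaxation}
We have dropped the injectivity of $g$ and added the constraint $|u|^2\le\lambda$. The next two results, proved in Appendix~\ref{app:saddle}, show that neither change affects the optimum.

\begin{lemma}[Automatic injectivity]\label{lem:inj}
For each $(u,\lambda)\in\cA$, the functional $\cL(u,\lambda,\cdot)$ has a unique maximizer $k\in\cD$. The map $g=1/w+k$ is injective in $\bD$, and
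\begin{equation}\label{eq:drop}
 \cL(u,\lambda,\tilde k)=\cL(u,\lambda,k)-\|\tilde k-k\|_\omega^2\qquad(\tilde k\in\cD).
\end{equation}
\end{lemma}

\begin{proposition}[Saddle point]\label{prop:saddle}
The function $\Psi(u,\lambda)=\max_k\cL(u,\lambda,k)$ attains its minimum on $\cA$. A minimizer $(u,\lambda)$ and the corresponding $k$ have the following properties.
\begin{enumerate}
\item $2\lambda a(k)=1$, and $\int_\bD u\cdot y\,|g'|^2dA=0$ for all bounded harmonic $y=O(|w|^2)$.
\item $|u|^2=\lambda$ almost everywhere on $\bT$.
\item $k'\in\Ha^2$, and $g$ is injective on $\overline\bD$.
\end{enumerate}
\end{proposition}

\section{Conclusions}\label{sec:concl}
For a small obstacle in planar Stokes flow, risk-averse shape optimization with a convex monotone risk measure reduces to a convex problem in three variables. The inflow distribution and the risk measure select only an orientation and one number $t\in[0,1]$. The family $K_{W_t}$ can therefore be computed once and reused for all such objectives.

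The results have several limitations. They do not cover inertia, obstacles comparable in size to the channel, shape penalties or three dimensions, so they do not settle the Navier--Stokes benchmark of \cite{Gong} itself. The gradient bound involves the full shape gradient, and a finite-dimensional parametrization may introduce local minima of its own. We have not excluded disconnected stationary designs that are not optimal. Finally, we have proved smoothness of $K_{W_t}$ only for small $t$. We expect it for all $t<1$, but have no proof.

\appendix

\section{Stokes Flow and the Mobility Matrix}\label{app:stokes}

\subsection{Proof of Proposition \ref{prop:flow}}
Translate $K$ so that $0$ is an interior point. Let $h$ be admissible and orthogonal to bounded variations, and extend it by zero to $K$. Define
\[
 \psi(\xi)=\tfrac12\int h(x)\big(\log|1-\xi/x|+\re(\xi/x)\big)\,dA(x).
\]
Then $\psi\in H^2_{\rm loc}$, $\Delta\psi=h$, and $\psi=O(|\xi|\log|\xi|)$ at infinity. The kernel of $\partial_\xi\psi$ is a multiple of $(\xi-x)^{-1}+x^{-1}$. For $\xi\in\operatorname{int}K$, its real and imaginary parts are bounded variations. So $\psi$ equals a constant $c_j$ on the $j$th component of $K$.

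Choose $\eta_j\in C_c^\infty$ equal to $1$ near that component and to $0$ near the others. Then $\psi_0=\psi-\sum c_j\eta_j$ vanishes on $K$. For small $\delta$, every circle of radius less than $2\delta$ centered on $\partial K$ contains an arc in $\operatorname{int}K$. Apply Poincar\'e's inequality on these circles, and cover the $\delta$-neighborhood of $\partial K$ by disks of radius $2\delta$ centered on $\partial K$ with bounded overlap. This gives
\[
 \int_{\operatorname{dist}(\cdot,\partial K)<\delta}\big(\delta^{-4}\psi_0^2+\delta^{-2}|\nabla\psi_0|^2\big)\le C\int_{\operatorname{dist}(\cdot,\partial K)<2\delta}|\nabla^2\psi_0|^2\longrightarrow0.
\]
Hence cutoffs of $\psi_0$ that vanish near $K$ converge to $\psi_0$ in $H^2_{\rm loc}$.

Let $y$ be admissible for some $\tilde F$. Since $y$ has a single-valued conjugate, $\int y\,\Delta\eta_j=0$. For large $R$, Green's formula therefore gives
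\begin{equation}\label{eq:greenR}
 \int_{B_R\setminus K}y\,\Delta\psi\,dx=\int_{\partial B_R}(y\,\partial_r\psi-\psi\,\partial_ry)\,ds.
\end{equation}
Separation of variables near infinity yields a vector $F'$ with
\[
 \psi=\tfrac12r\log r\,\im(Fe^{-i\vartheta})+r\,\im(F'e^{-i\vartheta})+O(\log r),
\]
where the remainder has gradient $O(1/r)$. If $\tilde F=0$, the right side of \eqref{eq:greenR} tends to zero. So $h$ is orthogonal to all variations, and $h=h_F$. Applying this to the minimizer of $\mathcal E_K$ over the closure of the bounded admissible functions completes part 1.

Taking $y=h_{\tilde F}$ in \eqref{eq:greenR} gives $\tilde F\cdot M(K)F=\frac12\tilde F\cdot F+2\tilde F\cdot F'$. Thus $v_F=2(-\partial_2\psi,\partial_1\psi)$ has the stated expansion. It solves the Stokes equations with a pressure proportional to $\re\Phi$.\qed

\subsection{Proof of Proposition \ref{prop:channel}}
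We have $-(\log R)I\preceq M(K)\preceq CI$. The upper bound follows from Theorem~\ref{thm:weighted}, whose proof does not use this proposition.

Consider the difference of the flows $v_F$ for $K$ and for $\overline{B_R}$. It is divergence free and bounded at infinity. By \eqref{eq:energy}, its curl has squared $L^2(dA)$ norm $4(F\cdot M(K)F+|F|^2\log R)$. Its Dirichlet integral is therefore at most $C|F|^2$. Outside $B_R$ it is a Stokes flow. Separation of variables and rescaling now show that the flow around $\epsilon K$ satisfies
\[
 v_F=S_F+M(\epsilon K)F+e,\qquad |e|+|x||\nabla e|\le C\epsilon|F|/|x|\quad(|x|>2R\epsilon),
\]
uniformly in $K$. Cutting off the stream function of $e$ gives a divergence-free $\tilde e$ that equals $e$ near $\partial D$, vanishes on a fixed neighborhood of $0$, and has $\|\tilde e\|_{H^1}\le C\epsilon|F|$.

Equip $\mathcal V$ with the inner product $\int_D\nabla\cdot:\nabla\cdot\,dx$. Let $\Pi y$ be the element of $\mathcal V$ of least norm that agrees with $y$ in $\operatorname{int}(\epsilon K)$. Then $Q_\epsilon(K)=\nu\|\Pi v_0\|^2$. For a constant $U$ and a Stokes flow $y$ in $D$, cutting off stream functions at a fixed radius and at radius $2R\epsilon$, respectively, gives
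\begin{equation}\label{eq:Pi}
 \|\Pi U\|\le C|U|,\qquad \|\Pi(y-y(0))\|\le C\epsilon\|y\|_{H^1}.
\end{equation}

Let $r_F$ be the Stokes flow in $D$ with boundary values $S_F$, and define $M_DF=r_F(0)$. This matrix is symmetric by the symmetry of the Stokes Green's matrix. Choose $F$ with $(M(\epsilon K)+M_D)F=U$, so that $|F|\le C|U|$ for small $\epsilon$. Then
\[
 \phi=M(\epsilon K)F+r_F-v_F+\tilde e
\]
belongs to $\mathcal V$ and equals $U+r_F-r_F(0)$ in $\operatorname{int}(\epsilon K)$. Both $\phi-\Pi\phi$ and $r_F$ are orthogonal to $\Pi U$. Hence
\[
 \|\Pi U\|^2=\langle\Pi U,\phi\rangle+O(\epsilon|U|^2)=-\int\nabla\Pi U:\nabla v_F\,dx+O(\epsilon|U|^2).
\]
The argument for \eqref{eq:greenR} shows that $\int\nabla y:\nabla v_F=0$ for compactly supported divergence-free $y\in H^1$ vanishing in $\operatorname{int}(\epsilon K)$. We may thus replace $\Pi U$ in the last integral by any compactly supported divergence-free field that equals $U$ on a large disk. Dilating this field replaces $v_F$ by $S_F$ in the limit. Since $-S_F/4\pi$ is the Stokeslet up to a constant, the integral is $-4\pi U\cdot F$. Now \eqref{eq:Pi} with $y=v_0$ completes the proof.\qed

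\section{The Saddle Point}\label{app:saddle}

\subsection{A Green's Formula}
Let $(u,\lambda)\in\cA$. Let $\Theta$ be bounded on $\overline\bD$, smooth off finitely many interior points, and zero on $\bT$, with $\nabla\Theta=O(1/|w|)$ at $0$. Suppose that its distributional Laplacian in $\bD\setminus\{0\}$ is a function, that $|w|^2\Delta\Theta\in L^1$, and that $\pv\int\Delta\Theta$ exists. Then
\begin{equation}\label{eq:green}
 -\tfrac14\pv\int_\bD\omega\,\Delta\Theta\,dA=\tfrac12\int_\bD\Theta|\nabla u|^2dA-\tfrac12\int_\bT\omega\,\partial_r\Theta\,d\sigma.
\end{equation}
To see this, first let $u$ be smooth up to $\bT$. Apply Green's formula on $\delta<|w|<1$, using $-\Delta\omega=2|\nabla u|^2$. Up to $O(\delta^2)$, the inner boundary term is a multiple of $\delta\overline\Theta'(\delta)$, where $\overline\Theta$ is the circular mean. This has a limit, which must be zero because $\overline\Theta$ is bounded. For general $u$, use $u_s(w)=u(sw)$ and $\int(1-|w|)|\nabla(u_s-u)|^2dA\to0$ as $s\to1$.

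If $\Theta\ge0$, then $\partial_r\Theta\le0$ on $\bT$, so both terms on the right of \eqref{eq:green} are nonnegative. We write $\mathcal P$ for harmonic extension from $\bT$.

\subsection{Proof of Lemma \ref{lem:inj}}
Let $\cD_\omega$ be the closure of the polynomials in the norm $(|q(0)|^2+\|q\|_\omega^2)^{1/2}$. By \eqref{eq:coercive}, $\cD\subset\cD_\omega\subset\Ha^2$. Multiplication by a function holomorphic near $\overline\bD$ is bounded on $\cD_\omega$. So is the map $q\mapsto(q-q(w_1))/(w-w_1)$ for $w_1\in\bD$. The functional $\langle1/w,\cdot\rangle_\omega$ is also bounded, because $\omega=\lambda+O(|w|^2)$. Hence there is a unique $k\in\cD_\omega$ with $k(0)=0$ and
\begin{equation}\label{eq:orth}
 \langle g,V\rangle_\omega=0\qquad(V\in\cD_\omega).
\end{equation}

For $w_1,w_2\in\bD$ put
\[
 P=\frac{(w-w_1)(w-w_2)}{w},\qquad N=\frac{w}{(1-\bar w_1w)(1-\bar w_2w)}.
\]
Then $\bar PN=1$ on $\bT$, and $|PN|<1$ in $\bD$ because $PN$ is a Blaschke product. For a polynomial $q$, subharmonicity of $|q|^2$ gives
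\[
 \Theta:=\mathcal P[|q|^2]-\re(\overline{Pq}\,Nq)\ge(1-\re\bar PN)|q|^2\ge0.
\]
Since $-\frac14\Delta\Theta=\re\big(\overline{(Pq)'}(Nq)'\big)$, formula \eqref{eq:green} yields
\begin{equation}\label{eq:key}
 \re\langle Pq,Nq\rangle_\omega\ge\tfrac12\int_\bD(1-\re\bar PN)\,|q|^2|\nabla u|^2dA.
\end{equation}
By density and Fatou's lemma, this holds for all $q\in\cD_\omega$.

Suppose that $g(w_1)=g(w_2)=c$ with $w_1\ne w_2$. Then $g-c=Pq$ for a nonzero $q\in\cD_\omega$. The left side of \eqref{eq:key} vanishes by \eqref{eq:orth}, while the right side is positive. So $g$ is injective. The area theorem gives $\int|k'|^2dA\le1$, hence $k\in\cD$. Finally, \eqref{eq:drop} follows from \eqref{eq:expand} and \eqref{eq:orth}.\qed

\subsection{Proof of Proposition \ref{prop:saddle}}

\paragraph{Step 1: existence}
We have
\begin{equation}\label{eq:lower}
 \Psi(u,\lambda)\ge\cL(u,\lambda,0)=\int_\bD|u-\ell|^2|w|^{-4}dA+\tau(2\lambda).
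\end{equation}
So $\lambda$ is bounded along a minimizing sequence. Each $\cL(\cdot,\cdot,k)$ is continuous on $\cA$ under bounded, locally uniform convergence. Hence $\Psi$ is lower semicontinuous, and a normal family argument gives a minimizer $X=(u,\lambda)$. Let $k$ be its maximizer.

Take $\tilde X\in\cA$, and let $k_s$ be the maximizer for $(1-s)X+s\tilde X$. Convexity and \eqref{eq:drop} give
\[
 \Psi(X)\le(1-s)\big(\Psi(X)-\|k_s-k\|_\omega^2\big)+s\,\cL(\tilde X,k_s).
\]
Therefore $\cL(\tilde X,k_s)\ge\Psi(X)$. Since $\cL(\tilde X,k_s)\le\Psi(\tilde X)$, also $\|k_s-k\|_\omega\to0$ as $s\to0$. The $k_s$ lie in the unit ball of $\cD$, so they converge weakly to $k$ in $\cD$. The functional $\cL(\tilde X,\cdot)$ is concave and continuous on $\cD$, hence weakly upper semicontinuous. Thus $\cL(\tilde X,k)\ge\cL(X,k)$, and $X$ minimizes $\cL(\cdot,k)$ on $\cA$.

\paragraph{Step 2: a Lagrange multiplier}
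The formula for $\cL$ makes sense for any bounded harmonic $u$ with $u(0)=0$. Its differential at $X$, for such a direction $y$, is
\[
 L(y,\eta)=2\int_\bD\Big(u\cdot y\,|g'|^2-\frac{\ell\cdot\ell_y}{|w|^4}\Big)dA+\eta\,b,\qquad b=a(k)-\frac1{2\lambda}.
\]
By the Poisson formula and Fubini's theorem, the first term equals $\int_\bT\Lambda_0\cdot y\,d\sigma$ for some $\Lambda_0\in L^1(\bT;\bR^2)$.

So $X$ minimizes $\int\Lambda_0\cdot\tilde u\,d\sigma+b\tilde\lambda$ over the convex set $\{|\tilde u|^2\le\tilde\lambda\}$, subject to six linear constraints on the Fourier modes of $\tilde u$ of order at most one. Since $\tilde\lambda$ is free, every value of these constraints is feasible. The optimal value is therefore a finite convex function on $\bR^6$, and it has a subgradient. Subtracting a trigonometric polynomial of degree one from $\Lambda_0$, we obtain $\Lambda$ such that $X$ minimizes $\int\Lambda\cdot\tilde u\,d\sigma+b\tilde\lambda$ without the six constraints.

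Put $\kappa=|\Lambda|/(2\sqrt\lambda)$. Pointwise minimization gives $\Lambda=-2\kappa u$ and $\kappa\omega=0$ almost everywhere. Minimization over $\tilde\lambda$ gives $b=\int\kappa\,d\sigma$. Hence, for a linear functional $\Xi$,
\begin{equation}\label{eq:mult}
 L(y,\eta)=\int_\bT\kappa\,(\eta-2u\cdot y)\,d\sigma+\Xi(\ell_y),\qquad \kappa\ge0,\quad\kappa\omega=0.
\end{equation}
Steps 3--5 show that $\kappa=0$.

\paragraph{Step 3: regularity from rotations}
Let $u^s(w)=u(e^{is}w)$ and $k^s(w)=e^{is}k(e^{is}w)$. Rotation invariance and \eqref{eq:drop} give
\[
 \cL(u^s,\lambda,k)=\cL(u,\lambda,k^{-s})=\cL(u,\lambda,k)-\|k^{-s}-k\|_\omega^2.
\]
The left side also equals $\cL(u,\lambda,k)+L(u^s-u,0)+E(u^s-u,k)$. Where $\kappa>0$ we have $u\cdot(u^s-u)\le0$. So \eqref{eq:mult} implies
\[
 E(u^s-u,k)+\|k^{-s}-k\|_\omega^2\le-\Xi(\ell_{u^s}-\ell).
\]
Add these inequalities for $s$ and $-s$. The resulting right side is $O(s^2)$. So is the contribution of $|w|<1/2$ to $E(u^{\pm s}-u,k)$. Put $\mathbb A=\{1/2<|w|<1\}$, divide by $s^2$, and let $s\to0$. Fatou's lemma and weak compactness give
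\[
 \int_{\mathbb A}|\partial_\vartheta u|^2|g'|^2dA<\infty,\qquad k+wk'\in\cD_\omega.
\]
In particular $k'\in\cD_\omega\subset\Ha^2$.

We next show that
\begin{equation}\label{eq:L1}
 \int_{\mathbb A}|\nabla u|\,|g'|^2dA<\infty.
\end{equation}
Only the radial derivative is in question. The harmonic function $y=r\partial_ru$ is conjugate to $\partial_\vartheta u$, so their gradients have equal length. By Koebe's distortion theorem, $|g'|$ is comparable to a constant on each Whitney disk. Interior estimates then give $\int_{\mathbb A}(1-r)^2|\nabla y|^2|g'|^2dA<\infty$. For $R<1$, integration by parts along a radius yields
\[
 \int_{1/2}^R|y||g'|^2dr\le C+\int_{1/2}^R(1-r)\big(|\nabla y||g'|^2+2|y||g'||g''|\big)dr.
\]
Since $(1-r)|y|\le C$, we have
\[
 2(1-r)|y||g'||g''|\le\tfrac12|y||g'|^2+C(1-r)|g''|^2.
\]
Absorb the first term and integrate over $\vartheta$. The remaining integrals are finite by the Cauchy--Schwarz inequality and $k'\in\Ha^2$. This proves \eqref{eq:L1}.

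\paragraph{Step 4: a Pohozaev identity}
Let $p$ be a polynomial with $p_0=p(0)$ real, and regard $wp$ as a vector field. Put
\[
 y_p=p_0u-(wp)\cdot\nabla u,\qquad V=wpg'+p_0g.
\]
Then $y_p$ is harmonic and $O(|w|^2)$. The poles in $V$ cancel, and $V\in\cD_\omega$ by Step 3. Direct differentiation gives
\[
 \tfrac12\operatorname{div}\big(\omega|g'|^2\,wp\big)=\omega\re(\overline{g'}V')+u\cdot y_p\,|g'|^2-p_0\lambda|g'|^2.
\]
Integrate over $\delta<|w|<r$ with respect to $dA$. Let $r\to1$, using Step 3, and then let $\delta\to0$. The inner boundary contributes $-\lambda p_0\delta^{-2}+p_0/2+o(1)$ to the left side. On the right, $\int_{|w|>\delta}|g'|^2dA=\delta^{-2}-a(k)+o(1)$, and the first term vanishes by \eqref{eq:orth}. Hence
\begin{equation}\label{eq:poho}
 \int_\bT\omega|g'|^2\re p\,d\sigma=\int_\bD u\cdot y_p\,|g'|^2dA+p_0\big(\lambda a(k)-\tfrac12\big).
\end{equation}

\paragraph{Step 5: the multiplier vanishes}
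Suppose now that $\re p>0$ on $\overline\bD$. For small $s>0$ put
\[
 \phi_s=we^{-sp},\qquad u_s=e^{sp_0}u\circ\phi_s,\qquad \lambda_s=e^{2sp_0}\lambda.
\]
Then $(u_s,\lambda_s)\in\cA$. By \eqref{eq:mult} and \eqref{eq:coercive},
\begin{equation}\label{eq:Ls}
 L(u_s-u,\lambda_s-\lambda)=\int_\bT\kappa\big(\lambda_s-|u_s|^2+|u_s-u|^2\big)d\sigma\ge\frac\lambda2\int_\bT\kappa\,\big(1-e^{-2s\re p}\big)\,d\sigma.
\end{equation}

The quotients $(u_s-u)/s$ converge locally uniformly to $y_p$. We claim that they also converge in $L^1(|g'|^2dA)$ on $\mathbb A'=\{3/4<|w|<1\}$. They are bounded by a constant plus a multiple of the average of $|\nabla u|\circ\phi_t$ over $0<t<s$. Since $|\nabla u|\circ\phi_t\le C/t$,
\[
 (|\nabla u|\circ\phi_t)\,|g'|^2\le2\big(|\nabla u||g'|^2\big)\circ\phi_t+Ct^{-1}|g'-g'\circ\phi_t|^2.
\]
The first term is uniformly integrable by \eqref{eq:L1}, because $\phi_t$ is injective with derivative close to $1$.

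For the second term, every $q\in\Ha^2$ satisfies
\[
 \int_\bD|q-q\circ\phi_t|^2dA\le Ct\|q\|_{\Ha^2}^2.
\]
Indeed, on $1-|w|<t$ one estimates $q$ and $q\circ\phi_t$ separately. On the rest of $\bD$ one integrates $q'$ along the path $t\mapsto\phi_t(w)$ and uses $\int_{1-|w|>t}|q'|^2dA\le C\|q\|_{\Ha^2}^2/t$. For polynomials the left side is $O(t^2)$, so by density it is $o(t)$ for every $q\in\Ha^2$. With $q=k'$, the second term tends to zero in $L^1(\mathbb A')$. Vitali's theorem proves the claim.

Divide \eqref{eq:Ls} by $s$, let $s\to0$, and use \eqref{eq:poho}:
\begin{equation}\label{eq:limit}
 2\int_\bT\omega|g'|^2\re p\,d\sigma=\lim_{s\to0}\frac{L(u_s-u,\lambda_s-\lambda)}s\ge\lambda\int_\bT\kappa\re p\,d\sigma.
\end{equation}
Here $\re p$ is an arbitrary positive trigonometric polynomial. So $\lambda\kappa\le2\omega|g'|^2$ almost everywhere. Together with $\kappa\omega=0$, this forces $\kappa=0$.

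Property 1 now follows from \eqref{eq:mult}. The limit in \eqref{eq:limit} is zero, and $g'\neq0$ almost everywhere on $\bT$. This gives property 2.

\paragraph{Step 6: injectivity on the boundary}
Since $k'\in\Ha^2$, the map $g$ extends continuously to $\bT$, and $g(r\zeta)-g(\zeta)=o((1-r)^{1/2})$. As $g$ is conformal in $\bD$, it suffices to exclude $g(\zeta_1)=g(\zeta_2)$ for distinct $\zeta_1,\zeta_2\in\bT$.

Suppose this occurs, and put $w_j=r\zeta_j$. Choose $c_r,\beta_r$ so that $g-c_r-\beta_rw$ vanishes at $w_1$ and $w_2$. Then $\beta_r=o((1-r)^{1/2})$, and $g-c_r-\beta_rw=Pq_r$ with $q_r\in\cD_\omega$.

The functions $\varphi_r=wPq_r$ have derivatives bounded in $\Ha^2$, and
\[
 \frac{\varphi_r(w)}{w-w_j}=\int_0^1\varphi_r'\big((1-t)w_j+tw\big)\,dt.
\]
By Littlewood's subordination principle, the integrand has $\Ha^2$ norm at most $Ct^{-1/2}$. Partial fractions then show that $q_r$ is bounded in $\Ha^2$. Hence
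\[
 \|Nq_r\|_{\Ha^1}\le\|N\|_{\Ha^2}\|q_r\|_{\Ha^2}\le C(1-r)^{-1/2}.
\]
For a polynomial $V$ with $V(0)=0$, formula \eqref{eq:green} and property 2 give
\[
 \langle w,V\rangle_\omega=\tfrac12\int_\bD(1-|w|^2)\frac Vw\,|\nabla u|^2dA.
\]
As $u$ is bounded and harmonic, $(1-|w|^2)|\nabla u|^2dA$ is a Carleson measure \cite[Chapter VI]{Garnett}. So $|\langle w,V\rangle_\omega|\le C\|V\|_{\Ha^1}$, and this extends to $\cD_\omega$ by density. By \eqref{eq:orth},
\[
 |\langle Pq_r,Nq_r\rangle_\omega|=|\beta_r|\,|\langle w,Nq_r\rangle_\omega|\longrightarrow0\qquad(r\to1).
\]
On the other hand, $q_r$ converges locally uniformly to a nonzero function. Also $\bar PN$ converges on $\bD\setminus\{0\}$ to a nonconstant, unimodular, real-analytic function. By Fatou's lemma, the right side of \eqref{eq:key} stays bounded away from zero. This contradiction proves property 3.\qed

\section{Proof of Theorem \ref{thm:weighted}}\label{app:global}

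\subsection{Connected Designs}
Let $(u,\lambda,k_W)$ be given by Proposition~\ref{prop:saddle}, and put $g_W=1/w+k_W$. The complement $\widehat K$ of $g_W(\bD)$ is a Jordan design with rectifiable boundary. By Proposition~\ref{prop:flow}, $u\circ g_W^{-1}=(h_{F_1},h_{F_2})$. Since $2\lambda a(k_W)=1$, the equality case of \eqref{eq:weak} gives
\[
 J^\star(W):=J_W(\widehat K)=\min_\cA\Psi.
\]
Put $K_W=\sqrt{2\lambda}\,\widehat K\in\cK$. Part 3 follows by scaling. For a connected design $K$, \eqref{eq:weak} and \eqref{eq:drop} give
\begin{equation}\label{eq:deficit}
 J^\star(W)-J_W(K)\ge\|k_K-k_W\|_\omega^2+\tau\big(a(k_K)/a(k_W)\big).
\end{equation}
With \eqref{eq:coercive}, this proves part 2. Uniqueness among connected designs gives $K_{OWO^T}=OK_W$.

The function $J^\star$ is a supremum of linear functions and is invariant under rotations, so $J^\star(W)\le J^\star(W_1)$. By \eqref{eq:lower}, $\lambda$ is bounded uniformly in $W$. The classical bound $\widehat K\subset\overline{B_2}$ for normalized exterior maps now provides $R_0$.

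\subsection{Finitely Many Components}
Let $K$ be a design bounded by $n$ disjoint analytic Jordan curves, and let $\Omega$ be its complement in the Riemann sphere. Identify $\Omega$ with a bounded domain by a M\"obius map. Let $\mathcal H$ be the Hardy space of that domain with respect to arc length.

We use the theorem of Ahlfors and Garabedian \cite[Chapter 13]{Bell}. Among holomorphic maps $f:\Omega\to\bD$ with $f=\gamma/x+O(x^{-2})$, there is one with largest $\gamma>0$. It is an $n$-to-one branched cover. It extends analytically across $\partial\Omega$, with $|f|=1$ and $f'\ne0$ there. Its finite zeros, with multiplicity, are the zeros of the reproducing kernel of $\mathcal H$ at $\infty$. We scale $K$ so that $\gamma=1$, and write $x_1(w),\dots,x_n(w)$ for the preimages of $w$.

\paragraph{A matrix with eigenvalues $x_l(w)$}
Multiplication by $f$ is an isometry of $\mathcal H$. Hence $\mathcal H=\bigoplus_{j\ge0}f^j\mathcal N$, where $\mathcal N=\mathcal H\ominus f\mathcal H$ has dimension $n$. The space $\mathcal N$ is spanned by reproducing kernels and their derivatives at the zeros of $f$, so its elements extend analytically across $\partial\Omega$. Choose an orthonormal basis $e_1,\dots,e_n$ with $e_1$ proportional to the kernel at $\infty$. Then $e_j(\infty)=0$ for $j\ge2$. There are unique $Y_{ij}\in\Ha^2$ with
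\[
 xf\,e_j=\sum_i(Y_{ij}\circ f)\,e_i.
\]
For $j\ge2$ we have $xe_j\in\mathcal H$, so $Y_{ij}(0)=0$. The function $(xf-1)e_1$ vanishes at all zeros of $f$, so $Y_{i1}(0)=\delta_{i1}$. Therefore
\[
 Z(w):=\frac{Y(w)}w=\begin{pmatrix}g&\mathsf b\\ \mathsf c&\mathsf C\end{pmatrix},
\]
where $\mathsf b,\mathsf c,\mathsf C$ and $k=g-1/w$ are holomorphic in $\bD$. After translating $K$, we have $k(0)=0$.

The matrix $T=(e_i(x_l))_{l,i}$ satisfies $\operatorname{diag}(x_l)\,T=TZ$. Orthogonality gives $\int_{\partial\Omega}f^me_i\bar e_j\,ds=\delta_{ij}\delta_{m0}$ for all integers $m$. Push this identity forward by $f$. It says that, at each point of $\bT$, the matrix $T$ becomes unitary after its rows are multiplied by suitable positive numbers.

Hence $Z$ extends analytically across $\bT$ and is normal on $\bT$. Its eigenvalues are $x_1,\dots,x_n$ near $\bT$, and throughout $\bD\setminus\{0\}$ by analytic continuation of the characteristic polynomial. Any eigenvalue $x$ with $|x|>\|\mathsf C\|$ satisfies
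\begin{equation}\label{eq:schur}
 x=g+\mathsf b\,(x-\mathsf C)^{-1}\mathsf c.
\end{equation}
In particular, the branch $x_1$ with a pole at $0$ satisfies $x_1=g+O(w)$.

\paragraph{Comparison with the scalar map $g$}
The function $H=\sum_l|x_l|^2-|g|^2$ is bounded. Normality on $\bT$ gives
\begin{equation}\label{eq:Theta}
 \Theta:=\mathcal P[H]-H=\Big(\|Z\|_F^2-\sum_l|x_l|^2\Big)+\sum_{(i,j)\ne(1,1)}\big(\mathcal P[|Z_{ij}|^2]-|Z_{ij}|^2\big),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The first term is nonnegative by Schur's inequality. The others are nonnegative by subharmonicity.

Away from $0$, we have $-\frac14\Delta\Theta=\sum_l|x_l'|^2-|g'|^2$. There are no point masses at branch values, since $\sum_l|x_l|^2$ is bounded and subharmonic there. Puiseux expansions at $0$ verify the remaining hypotheses of \eqref{eq:green}.

Use the components of $u\circ f$ as test functions for $K$. They are admissible, because the components of $u$ have single-valued conjugates in $\bD$. Changing variables on $\{|f|>\delta\}$ and letting $\delta\to0$ gives
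\begin{align*}
 \tr(WM(K))&\le E(u,k)+\int_\bD|u|^2\Big(\sum_l|x_l'|^2-|g'|^2\Big)dA,\\
 a(K)&=a(k)-\pv\int_\bD\Big(\sum_l|x_l'|^2-|g'|^2\Big)dA.
\end{align*}
For the second formula, note that $K\cup\{|f|>\delta\}$ has $dA$-measure $\delta^{-2}+o(1)$. Combining these formulas with \eqref{eq:green} and \eqref{eq:drop}, we obtain
\begin{equation}\label{eq:multi}
 J^\star(W)-J_W(K)\ge\|k-k_W\|_\omega^2+\tau(2\lambda a(K))+\tfrac12\int_\bD\Theta|\nabla u|^2dA\ge0.
\end{equation}

\subsection{Arbitrary Designs and the Case of Equality}
Every design $K$ is the intersection of a decreasing sequence of designs $K_j$ of the preceding type. We have $M(K_j)\preceq M(K)$. By \eqref{eq:energy}, the minimizers for $K_j$ form a normal family outside $K$, and their limits are admissible for $K$. Fatou's lemma gives $M(K_j)\to M(K)$. So $J_W(K)=\lim J_W(K_j)\le J^\star(W)$.

Suppose equality holds. Normalize each $K_j$ as above. The scale factors are bounded above and away from zero, by Schwarz's lemma and by comparison with the Cauchy transform of the indicator of $K$. The translations are bounded because $\|Z\|=\max_l|x_l|$ on $\bT$. Passing to a subsequence, we may assume that the normalizing maps converge, and we replace $K$ by its image under the limit. We may also assume that $f_j\to f$ locally uniformly outside $K$, where $|f|<1$ and $f\sim1/x$.

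By the maximum principle, $\mathsf b_j,\mathsf c_j,\mathsf C_j$ are uniformly bounded in operator norm. All terms on the right of \eqref{eq:multi} tend to zero. So $g_j\to g_W$ and $a(K)=a(\widehat K)$. For $q\in\Ha^2$,
\[
 \mathcal P[|q|^2](w)-|q(w)|^2\ge\frac{1-|w|}{1+|w|}\,\|q-q(0)\|_{\Ha^2}^2.
\]
By \eqref{eq:Theta}, the blocks $\mathsf b_j,\mathsf c_j,\mathsf C_j$ therefore differ from their values at $0$ by $o(1)$, locally uniformly in the Frobenius norm.

Along a further subsequence, the first term of \eqref{eq:Theta} tends to zero for almost every $w$. It is the squared Frobenius norm of the strictly triangular part in a Schur decomposition of $Z_j(w)$. Hence $Z_jZ_j^*-Z_j^*Z_j\to0$ in norm at these points. The lower left block gives
\[
 \overline{g_W(w)}\,\mathsf c_j(0)-g_W(w)\,\mathsf b_j(0)^*+\big(\mathsf C_j\mathsf b_j^*-\mathsf C_j^*\mathsf c_j\big)(0)\longrightarrow0.
\]
Take three such points whose images under $g_W$ are not collinear. It follows that $\mathsf b_j(0)\to0$ and $\mathsf c_j(0)\to0$.

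Now apply \eqref{eq:schur} at $w=f_j(x)$ for large $|x|$. In the limit, $g_W(f(x))=x$. By the identity theorem, this holds on all of $\bC\setminus K$. Thus $\bC\setminus K\subset g_W(\bD)$, that is, $\widehat K\subset K$. The two sets have equal area, which completes part 1.\qed

\section{Convexity and Optimization Error}\label{app:cons}

\subsection{Proof of Theorem \ref{thm:convex}}
Statement 3 implies 1, and 1 implies 2 by Theorem~\ref{thm:weighted}. Assume 2. The function $J^\star$ is lower semicontinuous on the compact set $\cW$. After adding a nonnegative multiple of $I$ to $M$, we may assume that 2 still holds and that $\tr(WM)=J^\star(W)$ for some $W$.

Fix a unit vector $F$, and let $K_s$ be the optimal design for $(1-s)W+sFF^T$. Statement 2 for this matrix gives
\[
 0\le(1-s)\big(J^\star(W)-J_W(K_s)\big)\le s\,\big(F\cdot M(K_s)F-F\cdot MF\big)\le Cs.
\]
Hence $F\cdot MF\le F\cdot M(K_s)F$. By \eqref{eq:deficit}, $k_{K_s}\to k_W$ in $\Ha^2$ and $a(k_{K_s})\to a(k_W)$ as $s\to0$. Together these imply convergence in $\cD$.

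For any bounded harmonic $h=\im(Fw)+O(|w|^2)$ on $\bD$, we therefore have
\[
 F\cdot MF\le E(h,k_{K_s})+\tfrac12\log a(k_{K_s})\longrightarrow E(h,k_W)+\tfrac12\log a(k_W).
\]
By Proposition~\ref{prop:flow}, the infimum of the limit over $h$ is $F\cdot M(K_W)F$. Since $F$ was arbitrary, $M\preceq M(K_W)$.\qed

\subsection{Proof of Theorem \ref{thm:gradient}}
Put $k=k_K$ and $a=a(k)$. Let $u$ be the pullback by $g=1/w+k$ of the minimizers $(h_{F_1},h_{F_2})$ for the corresponding rescaled design. By elliptic regularity and Kellogg's theorem, $u$ and $g$ are smooth up to $\bT$ and $g'\ne0$. Scaling gives $g_K'=g'/\sqrt a$ and, at corresponding boundary points, $G_W=2a|u|^2-1$.

Take $\lambda\ge\max|u|^2$ and a polynomial $V$ with $V(0)=0$. The vector field $V/g'$ is holomorphic and $O(|w|^3)$, and
\[
 \tfrac12\operatorname{div}\big(\omega|g'|^2\,V/g'\big)=\omega\re(\overline{g'}V')-u\cdot\big((V/g')\cdot\nabla u\big)|g'|^2.
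\]
The components of $(V/g')\cdot\nabla u$ are pullbacks of variations, so the last term integrates to zero. The flux through $|w|=\delta$ tends to zero. Hence
\begin{equation}\label{eq:first}
 \re\langle g,V\rangle_\omega=\int_\bT\omega\re(\overline{wg'}\,V)\,d\sigma.
\end{equation}

Let $\eta=\|G_W\|_\infty$ and $\lambda=(1+\eta)/(2a)$. Then $(u,\lambda)\in\cA$ by the maximum principle, and $0\le\omega\le\eta/a$ on $\bT$. By \eqref{eq:expand}, \eqref{eq:coercive}, \eqref{eq:first} and the equality case of \eqref{eq:weak},
\[
 J^\star(W)\le\Psi(u,\lambda)\le\cL(u,\lambda,k)+\frac4\lambda\int_\bT\omega^2|g'|^2d\sigma\le J_W(K)+\tau(1+\eta)+8\eta^2\Gamma(K).
\]
Since $\tau(1+\eta)\le\eta^2/4$, the estimate follows.

If $G_W$ is constant, take $\lambda$ to be the boundary value of $|u|^2$. Then \eqref{eq:first} gives \eqref{eq:orth}, so \eqref{eq:poho} applies. With $p=1$ it gives $2\lambda a=1$, that is, $G_W=0$. By the estimate and Theorem~\ref{thm:weighted}, $K$ is a translate of $K_W$.\qed

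\subsection{Proof of Proposition \ref{prop:family}}
The design $K_{I/2}$ is invariant under all rotations, so it is the disk.

\paragraph{Injectivity}
Suppose $K_W=K_{W'}=K$ with $W\ne W'$. The two saddle points have the same $k$ and $\lambda$. Since $W+W'\succ0$, every $h_F$ is bounded. Let $W''\in\cW$ lie on the line through $W$ and $W'$, and let $u''$ be the pullback of the corresponding minimizers.

The weight $\omega''=\lambda-|u''|^2$ is an affine combination of the weights for $W$ and $W'$. So it vanishes almost everywhere on $\bT$, and is therefore nonnegative in $\bD$. It also satisfies \eqref{eq:orth} for polynomials $V$. Thus $\Psi(u'',\lambda)=J_{W''}(K)$, and $K=K_{W''}$.

The line contains two distinct matrices of rank one. By equivariance, $K$ is invariant under a rotation other than $\pm I$, so $M(K)$ is a multiple of $I$. Then $J_{I/2}(K)=J^\star(W_1)\ge J^\star(I/2)$, and $K$ is the disk. On the disk, $h_F^2=(\im(F/x))^2$ is not constant on the boundary. This contradicts part 3 of Theorem~\ref{thm:weighted} for rank one.

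\paragraph{Small $t$}
Regard $u$ as complex valued. After an orthogonal change of its components and a scaling, its linear part is $w+\beta\bar w$, with $\beta=-t/2+O(t^3)$. We seek real coefficients with
\[
 u=\sum_{n\ \rm odd}u_nr^{|n|}e^{in\vartheta},\qquad -w^2g'=\sum_{j\ge0}c_jw^{2j},\qquad u_1=c_0=1,\quad u_{-1}=\beta.
\]
Orthogonality to variations and constancy of $|u|$ on $\bT$ read
\[
 \sum_{n+2j-2l=m}\frac{(2|m|-2)\,u_nc_jc_l}{|n|+2j+2l+|m|-2}=0\quad(m\text{ odd},\ |m|\ge3),\qquad \sum_nu_{n+2j}u_n=0\quad(j\ge1).
\]
The numerical factors in the first sum lie in $(0,1]$. So these equations define a polynomial map between $\ell^1$ spaces with weights $2^{|n|}$ and $4^j$.

At $u=w$, $g=1/w$, the linearization splits into blocks. For $j=1$ the block is $(u_3+c_1,\,u_3)$. For $j\ge2$ it is
\[
 \Big(u_{2j+1}+c_j,\quad u_{1-2j}+\frac{2j-2}{2j-1}\,c_j,\quad u_{2j+1}+u_{1-2j}\Big).
\]
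These blocks are uniformly invertible. The implicit function theorem gives a solution for small $\beta$, with $g=1/w-\beta w+O(\beta^2)$ holomorphic in $0<|w|<2$. The resulting design is analytic, strictly convex and stationary. By Theorem~\ref{thm:gradient}, it is a dilate of $K_{W_t}$.\qed

\subsection{Proof of Theorem \ref{thm:risk}}
The first assertion follows from Theorem~\ref{thm:convex}.

The compact set $\{M\in\cS:M\succeq-\log(R_0/2)I\}$ contains every $M(K_W)$, and $\cF$ is continuous near it. By Theorem~\ref{thm:convex} and monotonicity, $\cF$ attains its minimum over $\cS$ at $M^\star=M(K^\star)$, for some $K^\star$ in the optimal family.

Since $\cS$ is convex, there is a subgradient of $\cF$ at $M^\star$ whose negative is normal to $\cS$. By monotonicity and Assumption~\ref{ass}, it has the form $-\theta^\star W^\star$ with $\theta^\star>0$ and $W^\star\in\cW$. Normality means that $K^\star$ maximizes $J_{W^\star}$. So $K^\star=K_{W^\star}$, and
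\[
 \cJ(K)-\cJ(K^\star)\ge\theta^\star\big(J^\star(W^\star)-J_{W^\star}(K)\big)\qquad(K\in\cK).
\]
Theorem~\ref{thm:weighted} now gives part 1.

For part 2, the subgradient inequality at $M(K)$ yields
\[
 \cJ(K)-\cJ(K^\star)\le\theta\tr\big(W(M^\star-M(K))\big)\le\theta\big(J^\star(W)-J_W(K)\big).
\]
Apply Theorem~\ref{thm:gradient}, and then part 1 in the stationary case.\qed

\subsection{Proof of Corollary \ref{cor:channel}}
Let $\cJ$ be the objective given by \eqref{eq:Q}, with $U=v_0(0)$ and $M_0=\log(1/\epsilon)I+M_D$. For small $\epsilon$ it satisfies Assumption~\ref{ass}. Let $W(\epsilon)=W^\star$. By Proposition~\ref{prop:channel} and the properties of $\rho$,
\[
 |\rho(Q_\epsilon(K))-\cJ(K)|\le C\epsilon
\]
uniformly over the designs considered, which include $K_{W(\epsilon)}$.

The eigenvalues of $M_0+M^\star$ are comparable to $|\log\epsilon|$. The subgradient inequality therefore gives
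\[
 \theta^\star\ge\cF(M^\star)-\cF(M^\star+I)\ge\frac{c\,\cF(M^\star)}{|\log\epsilon|}\ge\frac{c'}{\log^2\epsilon}.
\]
Both claims follow from part 1 of Theorem~\ref{thm:risk}.\qed

\end{document}
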